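# Shortcut Error as a Sum of Triangles

Claude

*Autonomous unpublished manuscript*

*A short proof of the exact error formulas under an edge-cost floor*

## 1. One triangle for each edge

Suppose that a routing query sets a floor $k \ge 0$, so that an edge of cost $w$ is charged $\max(w,k)$. Landers [1] compresses a chain of edges by sorting its costs, cutting the list into groups, and keeping the size and mean of each group. His main theorem gives the sign of the resulting error, its maximum over all floors, and its average under a uniform floor.

This note obtains all three statements from one identity: the error curve is a sum of right triangles, one for each edge. The triangles lie above the axis, their areas give the average, and their heights give the maximum. The proof needs no convexity inequality, slope comparison, or variance expansion, and it uses no outside result. We then give a short proof of his theorem on greedy grouping.

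**The chain and its summary.** Take $h \ge 1$ finite costs

$$0 \le w_1 \le w_2 \le \cdots \le w_h,$$

and partition the indices into nonempty blocks $G_1,\dots,G_r$ of consecutive integers, called groups. Equal costs may fall in different groups. Let $h_j$ be the size of $G_j$ and $\mu_j$ its mean cost. The exact and summary charges are

$$C(k)=\sum_{i=1}^{h}\max(w_i,k), \qquad \widehat C(k)=\sum_{j=1}^{r}h_j\max(\mu_j,k). \tag{1}$$

## 2. What shape does the error have?

As in [1], put

$$A_j=\frac12\sum_{i\in G_j}|w_i-\mu_j|, \qquad V_j=\sum_{i\in G_j}(w_i-\mu_j)^2.$$

**Theorem 1** (Exact errors; Theorem 1 of [1])**.** *For any consecutive grouping of the sorted costs,*

$$C(k)-\widehat C(k)\ge 0 \ \text{ for all } k\ge0, \qquad \sup_{k\ge0}\big(C(k)-\widehat C(k)\big)=\max_j A_j. \tag{2}$$

*If $U>0$, $U\ge w_h$, and $K$ is uniform on $[0,U]$, then*

$$\mathbb E\big[C(K)-\widehat C(K)\big]=\frac1{2U}\sum_j V_j. \tag{3}$$

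> Each edge contributes a triangle between its cost and its group's mean. Areas give the average error, and heights give the worst error.

*Proof.* Let $m_i$ be the mean of the group containing $i$. Write $[x>k]$ for $1$ if $x>k$ and $0$ otherwise, so that $\max(x,k)=k+(x-k)[x>k]$. On each group, $[m_i>k]$ is constant, and the $m_i$ have the same sum as the $w_i$. Hence $\widehat C(k)=hk+\sum_i(w_i-k)[m_i>k]$, and

$$C(k)-\widehat C(k)=\sum_{i=1}^h (w_i-k)\big([w_i>k]-[m_i>k]\big). \tag{4}$$

Term $i$ equals $|w_i-k|$ when $\min(w_i,m_i)\le k<\max(w_i,m_i)$, and is zero otherwise. Its graph is a right triangle over this interval, with base and height both $|w_i-m_i|$.

The error is therefore nonnegative, and the area beneath it is $\frac12\sum_i(w_i-m_i)^2=\frac12\sum_jV_j$. When $w_h\le U$, all bases lie in $[0,U]$, which gives (3).

Let $x_j$ and $y_j$ be the least and greatest costs in $G_j$. Each triangle stands over one of the intervals $[x_j,\mu_j)$ or $[\mu_j,y_j)$, and these $2r$ intervals are disjoint because the groups are consecutive. The heights over either interval total $A_j$, since deviations above and below a mean balance. So the error never exceeds $\max_jA_j$. At $k=\mu_j$ the triangles over $[\mu_j,y_j)$ all take their full height, so the error reaches $A_j$. This gives (2). □

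**Why triangles appear.** Every edge should pay either its own cost or the floor. In effect, the summary makes that choice for a whole group by looking at the mean. It chooses wrongly for an edge when the floor separates the edge's cost from that mean, and the mistake loses $|w_i-k|$. Identity (4) adds up these mistakes.

## 3. A worked example with five triangles

Group the costs as $(1,2,6)$ and $(7,11)$, with means $3$ and $9$. The terms of (4) are as follows.

| Cost | Mean | Base | Value on the base | Height | Area |
|---|---|---|---|---|---|
| 1 | 3 | $[1,3)$ | $k-1$ | 2 | $2$ |
| 2 | 3 | $[2,3)$ | $k-2$ | 1 | $1/2$ |
| 6 | 3 | $[3,6)$ | $6-k$ | 3 | $9/2$ |
| 7 | 9 | $[7,9)$ | $k-7$ | 2 | $2$ |
| 11 | 9 | $[9,11)$ | $11-k$ | 2 | $2$ |

The heights total $3$ on each side of the first mean and $2$ on each side of the second. The worst error is thus $3$, attained where $C(3)=30$ and $\widehat C(3)=27$. The areas total $11$, so a floor uniform on $[0,12]$ has expected error $11/12$.

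## 4. Meet a tolerance with the fewest groups

For a nonempty set $B$ of indices with mean cost $\mu_B$, the balance of deviations gives

$$A(B):=\frac12\sum_{i\in B}|w_i-\mu_B|=\sum_{i\in B}(\mu_B-w_i)_+=\sum_{i\in B}(w_i-\mu_B)_+, \tag{5}$$

where $(x)_+=\max(x,0)$. Fix $\varepsilon\ge0$ and call $B$ *admissible* if $A(B)\le\varepsilon$. Singletons are admissible. By Theorem 1, a summary has error at most $\varepsilon$ at every floor exactly when all its groups are admissible.

**Theorem 2** (Greedy grouping; Theorem 2 of [1])**.** *Among consecutive groupings whose summary (1) has error at most $\varepsilon$ at every floor, the one that always takes the longest admissible next group has the fewest groups. With unit-cost arithmetic, it can be built in $O(h\log(h+1))$ time and $O(h)$ space. Only $O(h)$ time is needed after sorting.*

> One pass through the sorted costs finds a smallest summary of this form.

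**Construction: one pass with a moving pointer**

```
01 Sort. Let S[i] = w[1] + ... + w[i], with S[0] = 0.
02 Set a = 1 and p = 1.
03 For b = 2, ..., h:
04    mu = (S[b] - S[a-1]) / (b - a + 1).
05    While p < b and w[p+1] <= mu: increase p by one.
06    If (p - a + 1) * mu - (S[p] - S[a-1]) > epsilon:
         output the size and mean of a..b-1, and set a = b.
07 Output the size and mean of a..h.
```

*Proof.* If $\emptyset\ne B\subseteq D$, then $A(B)\le A(D)$. Indeed, compare the middle expressions of (5) term by term when $\mu_B\le\mu_D$, and the last expressions otherwise. So nonempty subsets of an admissible set are admissible, and extending a group until the first failure finds the longest one.

Now take any grouping into admissible blocks. By induction on $j$, the first $j$ greedy groups cover its first $j$ blocks. For the step, whatever remains uncovered of its next block is either empty or an admissible initial segment of the remaining list, and the next greedy group contains it. Greedy therefore uses no more groups.

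In the construction, the tested mean never decreases: appending a largest cost cannot lower it, and a new group starts at the largest cost seen so far. Thus line 05 leaves $p$ at the last index at most $b$ with $w_p\le\mu$, and $p\ge a$. By (5), line 06 tests whether $A(\{a,\dots,b\})>\varepsilon$. Both $b$ and $p$ advance fewer than $h$ times, so the pass takes $O(h)$ time and space. Sorting accounts for the rest. □

## 5. What the proof replaces

**Three statements from one identity.** The proof in [1] treats the claims of Theorem 1 separately. Convexity gives the sign. For the maximum, it compares slopes on both sides of each mean, evaluates the peak, and observes that a group's error vanishes outside its range. For the average, it integrates $\max(w,k)$, cancels the terms in $U^2$, and expands the squared deviations.

Identity (4) replaces these steps, because each term displays its own sign, support, height, and area. The two proofs share only the balance of deviations about a mean and the disjointness of the group ranges. In Theorem 2, the comparison in (5) replaces a second use of convexity, and a pointer replaces the binary searches. The route certificate in [1] needs only the error bounds in (2), so it follows as before.

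**Related work.** The model and both theorems are from [1], apart from the linear time bound after sorting. Rossi, Tarim, Prestwich, and Hnich [2] study the same replacement by conditional means for first-order loss functions. They use convexity and tangent lines to show that the largest error occurs at a breakpoint.

The closest earlier counterpart of (2) is due to Takazawa [3, Corollary 3.7], for a random variable partitioned by intervals. His proof reduces to one interval, applies Jensen's inequality, computes the error separately on each side of the mean, and proves monotonicity on each side. He also proves greedy optimality in that setting [3, Theorem 4.2], by the standard induction used in Section 4. Formula (3) is an instance of the classical relation between integrated stop-loss differences and variances; see [4].

The triangles are known too. They are the elementary scores for the mean of Ehm, Gneiting, Jordan, and Krüger [5], who represent squared error as a mixture of them. The cancellation behind (4) is the one that writes a Jensen gap as an average Bregman divergence [6]. The contribution here is to apply this decomposition edge by edge and to read all of Theorem 1, including the exact maximum, from the positions and sizes of the triangles.

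[1] J. R. Landers. Compact Road Shortcuts with Guaranteed Error. Manuscript, November 22, 2026.

[2] R. Rossi, S. A. Tarim, S. Prestwich, and B. Hnich. Piecewise Linear Approximations of the Standard Normal First Order Loss Function. arXiv:1307.1708, 2013.

[3] Y. Takazawa. Precomputable Trade-off Between Error and Breakpoints in Piecewise Linearization for First-Order Loss Functions. arXiv:2309.10666, 2023.

[4] R. Kaas, M. Goovaerts, J. Dhaene, and M. Denuit. *Modern Actuarial Risk Theory*, second edition. Springer, 2008.

[5] W. Ehm, T. Gneiting, A. Jordan, and F. Krüger. Of Quantiles and Expectiles: Consistent Scoring Functions, Choquet Representations, and Forecast Rankings. arXiv:1503.08195, 2015.

[6] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman Divergences. *J. Mach. Learn. Res.* 6, 2005, pp. 1705–1749.
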